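\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Exp}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbf{Pr}\left(#1\right)}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title{A Short Proof for Biclustering in Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We revisit the recovery of planted clusters in a random bipartite graph whose
$m$ left-side vertices arrive in a stream. Neumann and Miettinen proved that $k$
right-side clusters of size at most $s$ can be recovered exactly in one pass,
with $O(ks)$ space and $O(mks)$ time. We give a one-page proof of their theorem.
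It replaces the Hamming distance of two left-side vertices by a corrected
distance, whose expectation is exactly proportional to the size of the symmetric
difference of their right-side clusters. The analysis then consists of this
identity, one concentration lemma and a counting argument. It also gives more:
the symmetric differences may be any constant fraction of $s$, while the
original analysis needs them to exceed $s$.
\end{abstract}

\section{Introduction}

A bipartite graph records which customers bought which products, or which
documents contain which words. \emph{Biclustering} asks for groups of vertices
on the left side together with the groups on the right side that they favor.
Often the left-side vertices are too many to store, but each of them has few
neighbors and the right-side groups are small. Then one would like to read the
graph once, using little more memory than it takes to write down these groups.

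Neumann and Miettinen~\cite[Theorem~1]{NM} showed that this is possible in a
standard random graph model. Their algorithm groups the left-side vertices
greedily by Hamming distance and finds the frequent neighbors of each group with
mergeable heavy hitters data structures. Their analysis takes five lemmas.

Much of that analysis deals with the bias of the Hamming distance. Two vertices
of the same cluster can be at distance $\Theta(s)$, and their expected distance
varies from cluster to cluster. So distances inside and across clusters are
computed separately, in five cases altogether. Then the former are bounded from
above, the latter from below, and the constants are tuned until a gap opens.

\subsection*{Our Contributions}
We keep the plan of~\cite{NM}, which is to group greedily and then count, and we
simplify the proof in three ways.

First, we remove the bias. Our distance has expectation
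$(p-q)^2\abs{V_i\triangle V_j}$ for vertices of clusters $i$ and $j$, whether or
not $i=j$. This identity has a two-line proof. It replaces the case analysis,
the comparison of the two kinds of distances and the joint tuning of the
constants~\cite[Lemmas~3 and~4]{NM}.

Second, we compute this distance from counts of common neighbors, of which
degrees are a special case. Thus no separate degree lemma~\cite[Lemma~5]{NM} is
needed. All randomness is confined to one event, which does not mention the
algorithm, and the concentration argument needs no lower bounds on expectations.

Third, we import nothing about heavy hitters. Mergeability~\cite{ACH} is not
used, and what we need from Misra and Gries~\cite{MG} is a three-sentence count,
which we include. For sorted adjacency lists, the only result we cite without
proof is the Chernoff bound.

The shorter proof gives a stronger theorem. It works for every positive
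separation constant, it allows $p$ up to $1$, and it needs a lower bound only on
the largest right-side cluster.

\textbf{Outline of the Paper.}
Section~\ref{sec:prelim} states the model and the results.
Section~\ref{sec:algo} gives the algorithm and Section~\ref{sec:theory} the
proofs. Section~\ref{sec:related} describes where the ingredients come from, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Biclustering in Random Graphs}
Let $G=(U\cup V,E)$ be a bipartite graph with $\abs{U}=m$ and $\abs{V}=n$. The
sets $U_1,\dots,U_k$, where $k\geq2$, partition $U$. The sets
$V_1,\dots,V_k\subseteq V$ may overlap and need not cover $V$. We put
$s=\max_i\abs{V_i}$. Edges are present independently, and for $u\in U_i$,
\[
  \Prob{(u,v)\in E}=
  \begin{cases}
    p, & v\in V_i,\\
    q, & v\notin V_i.
  \end{cases}
\]
We write $\Gamma(u)$ for the set of neighbors of $u$ and $x_u\in\{0,1\}^V$ for
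its indicator vector. Logarithms are natural.

The stream presents each $u\in U$ once, together with $\Gamma(u)$. As
in~\cite{NM}, the algorithm knows the parameters of the model but not the
clusters, and space is measured in words. A word holds a vertex or a counter,
and arithmetic takes constant time.

\begin{theorem}
\label{thm:main}
There is an absolute constant $K$ with the following property. Let
$p\in[1/2,1]$ and $\delta\in(0,2]$, and suppose that
\begin{itemize}
  \item $q\leq ps/(2n)$,
  \item $\abs{U_i}\geq K\log(kn)$ for all $i$,
  \item $s\geq K\delta^{-2}\log(mn)$,
  \item $\abs{V_i\triangle V_j}\geq\delta s$ for all $i\neq j$.
\end{itemize}
Then with probability at least $1-3/n$, for every order of the stream,
Algorithm~\ref{algo} outputs exactly the sets $V_1,\dots,V_k$ after one pass,
using $O(ks)$ space and $O(mks)$ time.
\end{theorem}

Let us compare this with \cite[Theorem~1]{NM}. That theorem asserts recovery
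with high probability, in the same space and time, when $p\in[1/2,0.99]$ and
\[
  q\leq K_1ps/n,\qquad \abs{U_i}\geq K_2\log n,\qquad
  \abs{V_i}\geq K_3\log n,\qquad \abs{V_i\triangle V_j}\geq K_4s
\]
for suitable constants. It tacitly takes $m\leq n^c$ for a constant $c$: for
instance, \cite[Lemma~3]{NM} derives a failure probability of $m^{-3}$ from
$\abs{V_i}\geq K_3\log n$. Since $k\leq m$, Theorem~\ref{thm:main} implies it
with
\[
  K_1=1/2,\qquad K_2=(c+1)K,\qquad K_3=(c+1)K\delta^{-2},\qquad K_4=\delta.
\]
Here $\delta$ is arbitrary, whereas the proof in~\cite{NM} takes $K_1$ small and
needs $K_4\geq\frac{2.02}{0.98}(1/2+2K_1)>1$.

We display the dependence on $m$ because some bound on $m$ is necessary, as the
next proposition shows. The proposition is not used in the proof of the theorem.

\begin{proposition}
\label{prop:m}
Fix $s,\ell\geq1$, $n\geq3s$ and $0<q<p<1$. For every algorithm, even one with
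unlimited space and time, there is an instance with $k=2$, with
$\abs{U_1},\abs{U_2}\geq\ell$ and with disjoint $V_1,V_2$ of size $s$, on which
it fails with probability at least $1/3$.
\end{proposition}

\subsection{The Chernoff Bound}
Let $X$ be a sum of independent $\{0,1\}$-valued random variables with
$\Exp{X}\leq M$, and let $0<\varepsilon\leq1$. Then
\begin{equation}
\label{eq:chernoff}
  \Prob{\abs{X-\Exp{X}}\geq\varepsilon M}\leq2\exp(-\varepsilon^2M/3).
\end{equation}
This follows by putting $a=\varepsilon M$ in the standard bound
$\exp(-a^2/(2\Exp{X}+2a/3))$ for each tail at distance $a$ from the
mean~\cite[Theorems~2.1 and~2.8]{JLR}.

\section{One Pass: Recover Right Clusters}
\label{sec:algo}

The algorithm rests on one observation. For $u\in U_i$, the mean of $x_u(v)-q$
vanishes outside $V_i$, and for $w\in U_j$, the mean of $p-x_w(v)$ vanishes
inside $V_j$. So their product detects $V_i\setminus V_j$. Accordingly, we
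define the \emph{corrected distance}
\begin{equation}
\label{eq:def}
  D(u,w)=\sum_{v\in V}
  \Big[(x_u(v)-q)(p-x_w(v))+(x_w(v)-q)(p-x_u(v))\Big].
\end{equation}
It may be negative, and for $p=1$ and $q=0$ it is the Hamming distance. To
evaluate it quickly, let $g_{uw}=\abs{\Gamma(u)\cap\Gamma(w)}$, so that $g_{uu}$
is the degree of $u$. Multiplying out gives
\begin{equation}
\label{eq:gram}
  D(u,w)=(p+q)(g_{uu}+g_{ww})-2g_{uw}-2pqn.
\end{equation}

Algorithm~\ref{algo} keeps a set $C$ of \emph{centers}. For each center $c$ it
stores $\Gamma(c)$, the number $t_c$ of vertices assigned to $c$, and a multiset
$B_c$ of right-side vertices. The multiset is kept as a list of its distinct
elements $v$ with their multiplicities $B_c(v)$. When the list grows too long,
the algorithm \emph{purges} it, that is, it removes one copy of each element.

\begin{algorithm}[ht]
\caption{\textsf{Corrected-greedy}$(U,n,s,p,q,\delta)$}
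\label{algo}
\begin{algorithmic}[1]
  \State $C\gets\emptyset$
  \For{each vertex $u$ of the stream}
    \State look for $c\in C$ with $D(u,c)<\delta s/32$, using~\eqref{eq:gram}
    \If{there is none}
      \State $c\gets u$, \ $C\gets C\cup\{c\}$, \ $B_c\gets\emptyset$, \ $t_c\gets0$
    \EndIf
    \State add $\Gamma(u)$ to $B_c$ and increase $t_c$ by $1$
      \Comment{Assign $u$ to $c$}
    \While{$B_c$ has more than $32s$ distinct elements}
      \State remove one copy of each of them \Comment{Purge}
    \EndWhile
  \EndFor
  \ForAll{$c\in C$}
    \State output $\tilde V_c=\{v: B_c(v)>(p+q)t_c/2\}$
  \EndFor
\end{algorithmic}
\end{algorithm}

\emph{Remark.} The correction is what permits small $\delta$. Take $k=2$,
$p=1/2$, $q=0$ and $V_2\subset V_1$. Then a vertex of $U_1$ has expected Hamming
distance $s/2$ from every other left-side vertex, whichever cluster that vertex
lies in.

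\section{Theoretical Guarantees}
\label{sec:theory}

\subsection{Proof of Theorem~\ref{thm:main}}
Since $s\leq n$, we have $q\leq p/2$. Hence $p-q\geq1/4$ and $p+q\leq3/2$. We
begin with the expectation of the corrected distance.

\begin{lemma}
\label{lem:identity}
Let $u\in U_i$ and $w\in U_j$ be distinct vertices, where possibly $i=j$. Then
$\Exp{D(u,w)}=(p-q)^2\abs{V_i\triangle V_j}$.
\end{lemma}
\begin{proof}
The factors $x_u(v)-q$ and $p-x_w(v)$ are independent, with means
$(p-q)\mathbf{1}[v\in V_i]$ and $(p-q)\mathbf{1}[v\notin V_j]$. So the first
products in~\eqref{eq:def} contribute $(p-q)^2\abs{V_i\setminus V_j}$, and by
symmetry the second ones contribute $(p-q)^2\abs{V_j\setminus V_i}$.
\end{proof}

Next, let $f_{iv}=\sum_{u\in U_i}x_u(v)$ be the number of neighbors of $v$ in
$U_i$. We show that all our counts are close to their means.

\begin{lemma}
\label{lem:event}
With probability at least $1-3/n$, for all $u,w\in U$ (including $u=w$), all $i$
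and all $v\in V$,
\begin{equation}
\label{eq:event}
  \abs{g_{uw}-\Exp{g_{uw}}}<\frac{\delta s}{160}
  \qquad\text{and}\qquad
  \abs{f_{iv}-\Exp{f_{iv}}}<\frac{\abs{U_i}}{16}.
\end{equation}
\end{lemma}
\begin{proof}
Both $g_{uw}=\sum_v x_u(v)x_w(v)$ and $f_{iv}$ are sums of independent
indicators, and $\Exp{g_{uw}}\leq ps+qn\leq3s/2$. Apply~\eqref{eq:chernoff} with
$(M,\varepsilon)=(2s,\delta/320)$ and $(\abs{U_i},1/16)$, respectively. For
$K=3\cdot320^2$, the failure probabilities add up to at most
$m^2\cdot2(mn)^{-2}+kn\cdot2(kn)^{-2}\leq3/n$.
\end{proof}

The rest of the argument is deterministic.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a graph satisfying~\eqref{eq:event} and any order of the stream. The case
$u=w$ shows that each left-side degree is at most $3s/2+\delta s/160\leq2s$.

\emph{Centers.} The coefficients of the three counts in~\eqref{eq:gram} have
absolute values adding up to at most $5$. So for $u\neq w$, the distance
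$D(u,w)$ differs from its mean by less than $\delta s/32$. By
Lemma~\ref{lem:identity}, this mean is $0$ inside a cluster and at least
$\delta s/16$ across clusters. Thus $D(u,w)<\delta s/32$ if and only if $u$ and
$w$ lie in the same cluster. Hence the first vertex of each $U_i$ becomes a
center, and the vertices assigned to it are exactly those of $U_i$.

\emph{Output.} Let $c$ be the center of $U_i$ and let $t=\abs{U_i}$, the final
value of $t_c$. At most $2st$ copies ever enter $B_c$, and each purge removes
more than $32s$. So $B_c$ is purged at most $t/16$ times. Each purge removes at
most one copy of any given $v$, so in the end
$f_{iv}-t/16\leq B_c(v)\leq f_{iv}$. With~\eqref{eq:event} this gives
\[
  \abs{B_c(v)-\Exp{f_{iv}}}<t/8\leq(p-q)t/2.
\]
Now $\Exp{f_{iv}}$ is $pt$ for $v\in V_i$ and $qt$ otherwise, and the output
threshold is the midpoint of these two values. Therefore $\tilde V_c=V_i$.

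\emph{Space Usage and Running Time.} Each of the $k$ centers holds at most $2s$
neighbors and at most $34s$ multiplicities at any moment, so the space is
$O(ks)$. Evaluating~\eqref{eq:gram}, adding $\Gamma(u)$ to $B_c$, purging and
writing an output set are scans of sorted lists of length
$O(s)$.\footnote{If the adjacency lists do not arrive sorted, put $\Gamma(u)$ in
a perfect hash table and look up the elements of $\Gamma(c)$ and $B_c$ in it.
Such a table has $O(s)$ size, constant lookup time and $O(s)$ expected
construction time~\cite{FKS}. If slow constructions are restarted, the $m$
tables take $O(ms)$ time in total, except with probability $e^{-m}\leq1/n$ over
the choice of the hash functions.}
There are at most $mk$ evaluations, $m$ additions, $m$ purges and $k$ output
sets, so the time is $O(mks)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:m}}
Fix disjoint sets $V_1,A,A'$ of size $s$ and let $V_2$ be $A$ or $A'$. Let $P$
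and $Q$ be the distributions of $x_u$ for $u\in U_1$ and $u\in U_2$. Both have
full support. Let the stream consist of $\ell$ blocks of $b\geq2$ vertices. In
each block independently, put one uniformly random vertex into $U_2$ and the
others into $U_1$.

The distribution of a block $(y_1,\dots,y_b)$ has density
$\frac1b\sum_{r=1}^b Q(y_r)/P(y_r)$ with respect to $P^{b}$. Under $P^{b}$, this
density has mean $1$ and its variance tends to $0$ as $b\to\infty$. Since $\ell$
is fixed, for large $b$ the whole stream is within total variation distance
$1/6$ of $P^{b\ell}$, for both choices of $V_2$. So the two stream distributions
are within distance $1/3$ of each other. They require different outputs, so the
two success probabilities add up to at most $4/3$, and one of them is at most
$2/3$. By averaging, the same bound holds for some fixed choice of $U_2$. \qed

\section{Related Work}
\label{sec:related}
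The theorem is due to Neumann and Miettinen~\cite{NM}, and so is the design with
one center and one frequency summary per cluster. We know of no earlier proof
other than theirs. Clustering the left side and then thresholding neighbor
counts was used offline by Neumann~\cite{N}. Opening a new center when no
existing one is close is the classical leader algorithm~\cite{H}. The purge and
its analysis are those of Misra and Gries~\cite{MG} (see also~\cite{KSP}),
applied to one neighborhood at a time.

Correcting noisy bits by an affine map goes back to Warner's randomized
response~\cite{W}. In differential privacy, similarities and symmetric
differences of sets are estimated from randomly flipped sketches~\cite{AGK,PS},
and $D$ is an estimator of this kind. For bipartite block models, the bias on
the diagonal of the Gram matrix $(g_{uw})$ is a known obstacle to spectral
methods; Ndaoud et al.~\cite{NST} compare deleting the diagonal with debiasing
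it. We therefore claim no novelty for debiasing itself. Our contribution is to
use it in the greedy streaming algorithm, where it shortens the analysis and
removes the restriction on the separation.

Streaming recovery in related planted models was studied by Yun et
al.~\cite{YLP} and by Alistarh et al.~\cite{AIV}. Garg et al.~\cite{GHPS} prove
memory lower bounds for detecting a planted biclique when the left-side vertices
arrive in a stream.

\section{Conclusion}
\label{sec:conclusion}
We gave a short proof that planted right-side clusters can be recovered in one
pass with $O(ks)$ space and $O(mks)$ time, for every constant relative
separation. The corrected distance uses the value of $q$. This value is part of
the input in~\cite{NM}, although the greedy algorithm there does not need it. It
would be interesting to find an equally short analysis of an algorithm that is
given neither $p$ nor $q$.

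\end{document}
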